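# Matching Every Learning Rate Schedule in Non-Convex Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online continual learning (OCL), the training loss drifts while it is being optimized. Cai et al. (2022) bound the gradient norm of SGD in this setting by an optimization term, a noise term and a drift term. Their bound covers only the learning rate schedule that was run, and the best schedule depends on the unknown drift. We design an optimizer, Multiscale Quota Descent (MQD), that has no schedule and uses one stochastic gradient per iteration. Up to a universal constant and an additive term independent of the horizon, a single run satisfies the bound for *all* non-increasing schedules, including schedules chosen in hindsight. This needs only finite noise variance, and gives the minimax local regret without knowledge of the drift and without logarithmic factors. Under bounded noise, MQD also covers non-monotone schedules. If the rates vary by a factor of $r$, the bound grows by $O(\sqrt{\log r})$, which we prove is optimal. As a consequence, for a fixed drift budget, the expected number of iterations with a large gradient is $O(\log T)$ over $T$ iterations, whereas the optimal regret bound allows $\sqrt T$.

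## 1 Introduction

Classical guarantees for stochastic gradient descent (SGD) concern one fixed loss. A continual learner faces a sequence of losses, because its data pool keeps changing. Its model is also in use throughout training, so every iterate matters.

Cai et al. (2022) extended the non-convex analysis of SGD to this setting. Their theorem exposes a conflict: small learning rates suppress noise, while large ones are needed to follow the drift. They address it with empirical strategies, and leave the tightness of their bound open. Guan et al. (2024) later identified the optimal rate for the average squared gradient norm. SGD attains that rate when its learning rate is tuned to the total drift.

Two difficulties remain. The total drift is a supremum over the whole parameter space, which the learner cannot observe. Moreover, the total does not say *when* the loss changes. Different periods of one stream can call for very different learning rates.

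We show that one algorithm can meet the guarantees of all schedules together. It holds the model fixed and averages gradients over windows of every dyadic length. It moves when averages of a given size have appeared more often than noise would explain. We prove three results.

1. MQD satisfies the bound of Cai et al. for all non-increasing schedules at once, under a weaker noise assumption. In particular, it attains the rate of Guan et al. without knowing the drift.
2. MQD satisfies a logarithmically weaker bound for all other schedules. This controls a fourth-moment sum of the gradients independently of the horizon. The same sum grows polynomially for SGD under every preset schedule.
3. The extra factor for non-monotone schedules is necessary for every algorithm, even in one dimension.

## 2 Related Work

**Non-stationary optimization.** Besbes et al. (2015) studied convex losses under a variation budget, and our lower bounds use their device of redrawing the loss in blocks. For non-convex losses, Hazan et al. (2017) introduced local regret on time-averaged losses, and Hallak et al. (2021) extended it to stochastic composite problems. Cai et al. (2022) work with the current loss and follow the analysis of Ghadimi & Lan (2013).

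The closest later work is Guan et al. (2024). For total variation $V_T$, they obtain local regret of order $\sqrt{(1+V_T)T}$ with tuned SGD, and a matching lower bound for linear-span algorithms. Recent papers treat bilevel problems (Jia et al., 2026), composite problems under gradient variation (Hallak, 2026), and SGD on drifting mixtures (Margapuri & Teber, 2026). We know of no earlier guarantee that covers all schedules simultaneously.

**Tuning-free methods.** Attia & Koren (2024) and Khaled & Jin (2024) match tuned SGD on a fixed non-convex loss up to logarithmic factors. They try several learning rates and select an output. In OCL, unsuccessful trials also count, and the loss changes between trials. Wei & Luo (2021) adapt to unknown drift in reinforcement learning by treating a violated guarantee as evidence of change. Our Lemma 5 uses similar reasoning.

**Adaptive sampling and multiple testing.** Sampling until a gradient dominates its error is the principle of the norm test (Byrd et al., 2012; Bollapragada et al., 2018). Dyadic windows are standard in adaptive online learning (Daniely et al., 2015). Our quotas are inspired by false discovery rate thresholding (Benjamini & Hochberg, 1995; Abramovich et al., 2006). For heavy tails we use the median selection of Nemirovski & Yudin (1983) and Hsu & Sabato (2016). The main task in combining these tools is to show that genuine descent pays for the steps triggered by noise, at all scales together.

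## 3 Preliminaries

**Problem definition.** The learner starts at $\theta_0\in\mathbb R^d$. At each iteration $k=1,2,\dots$:

1. The environment selects a loss $l_k$, possibly depending on the past.
2. The learner observes $g_k=v_k+\xi_k$, where $v_k=\nabla l_k(\theta_{k-1})$ and $\xi_k$ is noise.
3. The learner selects $\theta_k$.

Let $(\mathcal F_k)$ be a filtration for which $l_{k+1}$, $g_k$ and $\theta_k$ are $\mathcal F_k$-measurable. For constants $L,\rho>0$ and $\chi_k\ge0$, we assume:

- **A1** Each $\nabla l_k$ is $L$-Lipschitz, and $l_k\ge l_*$ for a constant $l_*$.
- **A2** $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$.
- **A3** $\|\xi_k\|\le\rho$.
- **A4** $|l_{k+1}(\theta)-l_k(\theta)|\le\chi_k$ for all $\theta$.

These are the assumptions of Cai et al., with $l_*$ replacing the final loss value that appears in their bound. Several of our results need only the following relaxation of A3:

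- **A3′** $\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le\rho^2$.

For a horizon $T$ and a constant $\Delta\ge l_1(\theta_0)-l_*$, the *budget* is
$$D=\Delta+\sum_{k<T}\chi_k .$$
The learner knows $L$ and $\rho$, but not $\Delta$, $\chi_k$ or $D$. We write $C$ for universal constants, $\log$ for the base-2 logarithm, and $\log_+x=\max(0,\log x)$.

**Evaluation protocol.** Our basic metric is the weighted sum $\sum_{k\le T}\alpha_k\|v_k\|^2$. Two further metrics are
$$\mathrm{Reg}_T=\mathbb E\sum_{k=1}^T\|v_k\|^2,\qquad 
\Phi_T=\mathbb E\sum_{k=1}^T\frac{\|v_k\|^4}{\|v_k\|^2+\rho^2\log(2T)} .$$
The *local regret* $\mathrm{Reg}_T$ measures average stationarity. The *fourth-moment sum* $\Phi_T$ controls how often the gradient is large.

## 4 Method

### 4.1 Limits of a Single Schedule

For SGD with deterministic rates $0<\alpha_k<2/L$, the proof of Theorem 1 of Cai et al. (2022) gives
$$\sum_{k=1}^T(2\alpha_k-L\alpha_k^2)\,\mathbb E\|v_k\|^2\le 2D+L\rho^2\sum_{k=1}^T\alpha_k^2. \tag{1}$$
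(Their statement prints the condition as $\alpha_k<L/2$; the proof uses $\alpha_k<2/L$.) Dividing by the total weight gives their bound on $\min_k\mathbb E\|v_k\|^2$. We address three limitations.

- **P1** The schedule must be tuned to $D$. With $\Lambda=\sum_k\alpha_k$, the resulting bound is at least $D/\Lambda+L\rho^2\Lambda/(2T)$. Every choice of $\Lambda$ loses a factor of order $T^{1/4}$ at one of $D=\rho^2/L$ and $D=T\rho^2/L$.
- **P2** Even after tuning, the regret bound permits order $\sqrt T$ iterations with a gradient of constant size.
- **P3** The bound does not say how many schedules one learner can compete with, or at what cost.

### 4.2 Multiscale Quota Descent

Set $\sigma^2=2^{15}\rho^2$. MQD has two configurations, each given by an odd integer $q$ and thresholds $t_h$ for $h\ge1$:

- The *mean* configuration, used under A3, has $q=1$ and $t_h=h$.
- The *median* configuration, used under A3′, has $q=139$ and $t_h=2^{h-1}$.

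With $t_0=0$, define the *level* of $x\ge0$ by
$$\operatorname{lev}(x)=\max\{h\ge0:\ x\ge\sigma^2t_h\}.$$

Fix a power of two $n_0$, by default $n_0=1$. Time is divided into consecutive *stages* $s=0,1,\dots$. Stage $s$ has $qn$ iterations, where $n=2^sn_0$. For each *scale* $w\in\{1,2,4,\dots,n\}$, cut the stage into $n/w$ consecutive *windows* of $qw$ iterations. Any two windows are nested or disjoint. We write $w_I$ for the scale of a window $I$.

A window $I$ consists of $q$ consecutive *pieces* of $w_I$ iterations. Let $y_1,\dots,y_q$ be the averages of $g_k$ over these pieces. The estimate $m_I$ is a $y_j$ that minimizes the median of $\|y_j-y_1\|,\dots,\|y_j-y_q\|$. For $q=1$, it is simply the average gradient over $I$.

> **Algorithm 1: Multiscale Quota Descent (MQD)**
>
> At the start of each stage, reset all counters $Q(w,h)$ to zero and keep the model. At iteration $k$:
>
> 1. Observe $g_k$ and set $\theta_k\leftarrow\theta_{k-1}$.
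> 2. For each window $I$ ending at $k$, from shortest to longest, skip $I$ if a proper subwindow of $I$ has fired. Otherwise *examine* it:
>    - Compute $h_I=\operatorname{lev}(w_I\|m_I\|^2)$.
>    - If $h_I\ge1$, increase $Q(w_I,h_I)$ by one.
>    - If $h_I\ge1$ and $Q(w_I,h_I)>16^{-h_I}n/w_I$, then $I$ *fires*: set $\theta_k\leftarrow\theta_{k-1}-m_I/L$.

**Why do quotas help?** A very large average has a quota below one, so it triggers a step immediately. A moderately large average is ignored at first, since it could be noise. The quota limits the total size of what is ignored. If a quota is exhausted, then either the noise was atypical or the true gradients were often large. In the second case, the analysis finds enough descent or drift to pay for later false alarms.

**Computational complexity.** MQD uses one stochastic gradient and, amortized, $O(1)$ vector operations per iteration. It stores $O(\log n)$ vectors. Only the $O(\log^2n)$ counters with a quota of at least one need to be kept.

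### 4.3 Guarantees for All Schedules

The numbers $\alpha_k$ and $\beta_k$ below are not inputs of the algorithm. They may depend on the entire run. Proofs are given in Appx. A.

**Theorem 1.** *Assume A1, A2 and A4. Run MQD in the mean configuration under A3, or in the median configuration under A3′. For every $T$ there is a random variable $Z\ge0$ with*
$$\mathbb EZ\le C\Big(D+\frac{\rho^2}{Ln_0}\Big)$$
*such that the following hold almost surely.*

*(a) In either configuration, simultaneously for all $2/L\ge\alpha_1\ge\dots\ge\alpha_T\ge0$,*
$$\sum_{k=1}^T\alpha_k\|v_k\|^2\le Z+CL\rho^2\Big(n_0\alpha_1^2+\sum_{k=1}^T\alpha_k^2\Big). \tag{2}$$

*(b) In the mean configuration, simultaneously for all $\alpha\in[0,2/L]^T$ and all $\beta_1\ge\dots\ge\beta_T>0$,*
$$\sum_{k=1}^T\alpha_k\|v_k\|^2\le Z+CL\rho^2\Big(n_0\beta_1^2+\sum_{k=1}^T\Big[\beta_k^2+\alpha_k^2\Big(1+\log_+\frac{\alpha_k}{\beta_k}\Big)\Big]\Big). \tag{3}$$

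For $n_0=1$, part (a) is (1) up to a constant, with $D+\rho^2/L$ in place of $D$. It covers constant, polynomially decaying, cosine and reduce-when-plateau schedules in a single run. Part (b) charges a logarithm only where $\alpha$ rises above a non-increasing reference $\beta$.

The first consequence resolves P1.

**Corollary 1.** *In either configuration, $n_0=1$ gives, for every $T$,*
$$\mathrm{Reg}_T\le C\Big(LD+\rho\sqrt{(LD+\rho^2)T}\Big).$$
*If $T/2<n_0\le T$, then $\mathrm{Reg}_T\le C\big(LD+\rho\sqrt{LDT}+\rho^2\big)$.*

For P2, we choose the schedule after the run, placing large weights where the gradient was large.

**Corollary 2.** *In the mean configuration with $n_0=1$, we have $\Phi_T\le C(LD+\rho^2)$ for every $T$. Hence, for every $\gamma>0$,*
$$\mathbb E\,\#\{k\le T:\|v_k\|\ge\gamma\}\le C(LD+\rho^2)\Big(\frac1{\gamma^2}+\frac{\rho^2\log(2T)}{\gamma^4}\Big).$$

When $LD\ge\rho^2$, this is within a logarithm of the classical number of iterations that SGD uses to find *one* $\gamma$-stationary point of a fixed loss. Here it bounds *all* iterations that are not $\gamma$-stationary, under drift and for every $\gamma$.

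As an example, consider pure replay, where $l_k$ is the average loss over all data received so far. If per-example losses are bounded and data arrive in equal batches, the $t$-th batch changes the loss by $O(1/t)$. Thus $D=O(\log T)$, and for fixed $\gamma$ the expected count is $O(\log^2T)$. The optimal regret bound gives only $O(\sqrt{T\log T})$.

For P3, say that a positive schedule has *range at most $r$* if $\max_k\alpha_k\le r\min_k\alpha_k$.

**Corollary 3.** *Use the mean configuration with $n_0=1$, and let $r\ge2$. Every deterministic $\alpha\in(0,2/L]^T$ of range at most $r$ satisfies*
$$\sum_{k=1}^T\alpha_k\mathbb E\|v_k\|^2\le K\Big(D+\frac{\rho^2}L+L\rho^2\sum_{k=1}^T\alpha_k^2\Big) \tag{4}$$
*with $K=C\sqrt{\log\min(r,2T)}$.*

## 5 Lower Bounds

We now show that these guarantees are tight and that SGD with a preset schedule cannot provide them. Parts (a) and (b) apply to arbitrary randomized algorithms, which may know $L$, $\rho$ and $T$. The proof is in Appx. B.

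**Theorem 2.** *There is a universal $c_0>0$ such that the following hold for one-dimensional problems satisfying A1–A4.*

*(a) For all $D>0$ and $T$, there is a random loss sequence, drawn in advance and with budget at most $D$, on which every algorithm has*
$$\min_{k\le T}\mathbb E|v_k|^2\ge c_0\min\Big(LD,\ \frac{LD}T+\rho\sqrt{\frac{LD}T}\Big).$$

*(b) Let $2\le r\le T^{1/3}$. Suppose an algorithm satisfies (4) on every problem with deterministic losses, for every deterministic $\alpha\in(0,1/L]^T$ of range at most $r$. Then $K\ge c_0\sqrt{\log r}$.*

*(c) Let $L=\rho=1$ and $T\ge2$. For SGD with any deterministic non-negative schedule, there is a problem with $D\le2$ on which $\Phi_T\ge c_0T^{1/3}/\log(2T)$.*

The rate in (a) is that of Guan et al. (2024); we include a short proof that covers all algorithms under bounded noise. It shows that the second bound of Corollary 1 is minimax optimal whenever $LDT\ge\rho^2$, and the first whenever $LD\ge\rho^2$.

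Part (b) matches Corollary 3. The cost of competing with all schedules of range $r\le T^{1/3}$ is therefore $\Theta(\sqrt{\log r})$, and the cost for unrestricted schedules is $\Theta(\sqrt{\log T})$. On the problems in (c), MQD has $\Phi_T=O(1)$.

## 6 Conclusion

We strengthened the convergence theorem for non-convex OCL from a guarantee for one schedule to a guarantee for all schedules in one run. Non-increasing schedules cost a constant factor, and schedules of range $r$ cost a necessary factor of $\sqrt{\log r}$.

The results have limitations. MQD needs upper bounds on $L$ and $\rho$. Its constants are large because they were chosen to keep the proofs short, and we have not evaluated it empirically. Theorem 1(b) is proved only for bounded noise. Finally, like (1), our bounds concern stationarity of the training loss and not generalization.

## A Convergence Analysis of MQD

Fix $T$. We complete the stage containing $T$ by setting $l_k=l_T$, $\xi_k=0$ and $\alpha_k=0$ for $k>T$, and $\chi_k=0$ for $k\ge T$. This does not affect $v_1,\dots,v_T$.

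Sections A.1–A.3 concern one stage of $qn$ iterations. By construction, a window is examined exactly when no proper subwindow of it fires. In particular, all windows of scale 1 are examined, and fired windows are pairwise disjoint. Both configurations satisfy $t_1=1$ and $t_{h+1}\le2t_h$ for $h\ge1$, so $t_{h+1}\le2^h$ for all $h\ge0$.

### A.1 Estimation Error and Noise

For every window $I$, examined or not, average $\xi_k$ over each piece, and let $e_I$ be the median of the norms of these $q$ averages. Define
$$z_I=288e_I^2,\qquad \nu_I=\operatorname{lev}(w_Iz_I),\qquad U_I=1152L\sum_{k\in I}\chi_k .$$
Write $U$ for the value of $U_I$ on the whole stage. Since $t_{h+1}\le2t_h$, every examined window satisfies
$$z_I\le2\|m_I\|^2\qquad\text{if } h_I\ge1\text{ and }\nu_I\le h_I. \tag{5}$$

**Lemma 1.** *If $I$ is examined and $k\in I$, then $\|m_I-v_k\|^2\le(z_I+U_I)/16$.*

*Proof.* A step taken inside $I$ before its last iteration would come from a fired proper subwindow. Hence all gradients in $I$ are evaluated at one point $\theta$.

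For $j,k\in I$, the function $\phi=l_j-l_k$ has a $2L$-Lipschitz gradient, and $|\phi|\le V:=\sum_{i\in I}\chi_i$. For every $u$,
$$2V\ge\phi(\theta+u)-\phi(\theta-u)\ge2\langle\nabla\phi(\theta),u\rangle-2L\|u\|^2 .$$
Taking $u=\nabla\phi(\theta)/(2L)$ gives $\|v_j-v_k\|\le2\sqrt{LV}$.

Therefore a majority of the $y_j$ lie within $a=e_I+2\sqrt{LV}$ of $v_k$. Each of these has median distance at most $2a$. So a majority of the $y_j$ lie within $2a$ of $m_I$. The two majorities intersect, which gives $\|m_I-v_k\|\le3a$. Finally, $9a^2\le18e_I^2+72LV$. ∎

Let $\varepsilon=2^{-14}$, and let $F(w,h)$ be the number of windows of scale $w$ with $\nu_I\ge h$. We collect all atypical noise in the variable
$$X=\sum_w\sum_{h\ge1}\frac{\sigma^22^h}{w}\,F(w,h)\,\mathbf 1\{F(w,h)>\varepsilon^hn/w\}.$$
A window with $\nu_I=h$ has $z_I\le\sigma^22^h/w_I$. Hence, for every set $\mathcal A$ of pairs $(w,h)$ with $h\ge1$,
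$$\sum_{I:\,(w_I,\nu_I)\in\mathcal A}z_I\le X+\sum_{(w,h)\in\mathcal A}(2\varepsilon)^h\frac{n\sigma^2}{w^2}. \tag{6}$$

**Lemma 2.** $\mathbb EX\le\sigma^2/n$.

*Proof.* Let $I$ have scale $w$ and let $h\ge1$. We first show that, conditionally on the past before $I$,
$$\Pr(\nu_I\ge h)\le2^{-70h}=\varepsilon^{5h}. \tag{7}$$

In the mean configuration we use Theorem 3.5 of Pinelis (1994): a sum of $w$ martingale differences in a Hilbert space, each of norm at most $\rho$, has norm at least $x$ with probability at most $2\exp(-x^2/(2w\rho^2))$. The event $\nu_I\ge h$ means $\|\sum_{k\in I}\xi_k\|^2\ge w\sigma^2h/288$. Its probability is at most $2e^{-56h}\le2^{-70h}$.

In the median configuration, the event requires at least 70 pieces whose noise average has squared norm at least $\sigma^22^{h-1}/(288w)$. By A2, A3′ and Markov's inequality, each piece does so with probability at most $2^{-h}/4$, conditionally on the past before it. A union bound over sets of 70 pieces gives $2^{139}(2^{-h}/4)^{70}\le2^{-70h}$. This proves (7).

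Now put $M=n/w$ and $j=\lfloor\varepsilon^hM\rfloor+1$. Windows of one scale are disjoint, so successive conditioning gives
$$\Pr(F(w,h)\ge j)\le\binom Mj\varepsilon^{5hj}\le(e\varepsilon^{4h})^j .$$
Since $M<j\varepsilon^{-h}\le2^j\varepsilon^{-h}$,
$$M^3\Pr(F(w,h)\ge j)\le\varepsilon^{-3h}(8e\varepsilon^{4h})^j\le22\varepsilon^h .$$
Using $F(w,h)\le M$, we conclude that
$$\mathbb EX\le22\sigma^2\sum_{h\ge1}(2\varepsilon)^h\sum_w\frac w{n^2}\le\frac{\sigma^2}n.\qquad∎$$

The rest of the analysis of a stage is pathwise. Define the *energy* $\mathcal E$ of the stage by
$$S=\sum_{I\text{ fired}}\|m_I\|^2,\qquad \mathcal E=S+U+X+\frac{\sigma^2}n .$$

### A.2 Bounding Gradients by the Energy

Fix a power of two $b\le n$. For a scale $w=b2^{-i}$ with $i\ge0$, and an examined window $I$ of that scale, define a tolerance and a charge:
$$\tau(w)=\frac{\sigma^2t_{i+1}}w,\qquad c_I=\|m_I\|^2\mathbf 1\{h_I>i\}+z_I\mathbf 1\{\nu_I>i\}+U_I .$$

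**Lemma 3.** *If $I$ is examined, $w_I\le b$ and $k\in I$, then*
$$\|v_k\|^2\le3\tau(w_I)+2c_I. \tag{8}$$
*Every disjoint family of examined windows of scale at most $b$ satisfies*
$$\sum_Ic_I\le S+U+X+\frac{n\sigma^2}{b^2}. \tag{9}$$

*Proof.* Lemma 1 gives $\|v_k\|^2\le2\|m_I\|^2+(z_I+U_I)/8$. If $h_I\le i$, then $\|m_I\|^2\le\tau(w_I)$. If $\nu_I\le i$, then $z_I\le\tau(w_I)$. This proves (8).

For (9), the terms $U_I$ sum to at most $U$, and the terms $\|m_I\|^2$ of fired windows sum to at most $S$. For $h\ge1$, at most $16^{-h}n/w$ examined windows of scale $w$ and level $h$ fail to fire. Each has $\|m_I\|^2\le\sigma^22^h/w$. Together they contribute at most
$$\frac{n\sigma^2}{b^2}\sum_{i\ge0}4^i\sum_{h>i}8^{-h}=\frac27\cdot\frac{n\sigma^2}{b^2}.$$
By (6) and $2\varepsilon\le1/8$, the terms $z_I$ contribute at most $X$ plus this same amount. ∎

Let $R=q^{-1}\sum_k\|v_k\|^2$, summed over the stage.

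**Lemma 4.** *For every real $x\ge1$, we have $R\le10n\sigma^2/x+14x\mathcal E$.*

*Proof.* Let $\mathcal P$ consist of the windows that are maximal among examined windows of scale at most $b$. They partition the stage. If $J\in\mathcal P$ has $w_J<b$, its parent is not examined, so the parent properly contains a fired window. A fired window $I$ has at most one ancestor of each scale $2^jw_I$, that ancestor has two children, and $\|m_I\|^2\ge\sigma^2/w_I$. Hence
$$\sum_{J\in\mathcal P}\frac{\sigma^2}{w_J}\le\frac{n\sigma^2}{b^2}+\sum_{I\text{ fired}}\sum_{j\ge1}\frac{2\sigma^2}{2^{j-1}w_I}\le\frac{n\sigma^2}{b^2}+4S .$$
Since $t_{i+1}\le2^i$, we have $w\tau(w)\le b\sigma^2/w$. Lemma 3 now yields
$$R\le\sum_{J\in\mathcal P}w_J\big(3\tau(w_J)+2c_J\big)\le\frac{5n\sigma^2}b+14b(S+U+X).$$
If $x\le n$, choose $b\in(x/2,x]$. If $x>n$, choose $b=n$ and use $5\sigma^2\le14x\sigma^2/n$. ∎

### A.3 Bounding the Energy by Descent

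Let
$$B=\min_{I\text{ fired}}16^{h_I}w_I,$$
with $B=\infty$ if nothing fires. Thus $n/B$ is the largest quota exceeded in the stage. The next lemma shows that exceeding a large quota requires large energy.

**Lemma 5.** $n\sigma^2/B^2\le2^{15}\mathcal E$.

*Proof.* We may assume $B<\infty$. Let the minimum be attained at scale $w$ and level $h\ge1$. Then more than $n/B$ examined windows have this scale and level.

Suppose first that $F(w,h+1)>n/(2B)$. Since $n/(2B)\ge\varepsilon^{h+1}n/w$, the pair $(w,h+1)$ contributes to $X$. So
$$X\ge\frac{\sigma^22^{h+1}}w\cdot\frac n{2B}\ge\frac{n\sigma^2}{B^2},$$
and the claim holds.

Otherwise, more than $n/(2B)$ of these windows have $\nu_I\le h$. For each of them and each $k\in I$, Lemma 1 and (5) give
$$\tfrac34\|m_I\|^2\le2\|v_k\|^2+U_I/8 .$$
Multiply by $w$, average over $k\in I$, and sum over these disjoint windows. Since $w\|m_I\|^2\ge\sigma^2$ and $w\le B$, we obtain
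$$\frac{3n\sigma^2}{8B}\le2R+BU .$$
Lemma 4 with $x=160B$ gives $2R\le n\sigma^2/(8B)+4480B\mathcal E$. Therefore $n\sigma^2/B^2\le4\cdot4481\,\mathcal E\le2^{15}\mathcal E$. ∎

If the stage consists of iterations $k_1,\dots,k_2$, let $\delta=l_{k_1}(\theta_{k_1-1})-l_{k_2+1}(\theta_{k_2})$. This quantity may be negative.

**Lemma 6.** $\mathcal E\le16L\delta+4U+3X+2\sigma^2/n$.

*Proof.* Suppose $I$ fires at iteration $k$. Smoothness, Young's inequality, Lemma 1 and (5) give
$$\begin{aligned}
L\big(l_k(\theta_k)-l_k(\theta_{k-1})\big)&\le-\langle v_k,m_I\rangle+\tfrac12\|m_I\|^2\\
&\le-\tfrac14\|m_I\|^2+\|m_I-v_k\|^2\\
&\le-\tfrac18\|m_I\|^2+\tfrac1{16}\big(z_I\mathbf 1\{\nu_I>h_I\}+U_I\big).
\end{aligned}$$
At all other iterations the model does not move. Sum over the stage and use $l_{k+1}(\theta_k)-l_k(\theta_k)\le\chi_k$. This gives
$$2S\le16L\delta+2U+Y,\qquad\text{where } Y=\sum_{I\text{ fired}}z_I\mathbf 1\{\nu_I>h_I\}. \tag{10}$$

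A window that contributes to $Y$ with $\nu_I=h$ has $h\ge2$ and $16^{h-1}w_I\ge B$. The sum of $w^{-2}$ over powers of two $w\ge y$ is at most $2/y^2$. So (6) and Lemma 5 imply
$$Y\le X+\frac{2n\sigma^2}{B^2}\sum_{h\ge2}(2\varepsilon)^h256^{h-1}\le X+2^{12}\varepsilon^2\frac{n\sigma^2}{B^2}\le X+\frac{\mathcal E}2 .$$
Substituting into (10) gives $\frac32\mathcal E\le16L\delta+4U+3X+2\sigma^2/n$. The claim follows because $\mathcal E\ge0$. ∎

### A.4 Proof of Theorem 1

Index the stages that meet $\{1,\dots,T\}$ by $s$, and set
$$Z=\frac{2^{25}}L\sum_s\mathcal E_s .$$
The $\delta_s$ telescope to at most $\Delta$, and $\sum_s1/n_s\le2/n_0$. Lemmas 2 and 6 give
$$\mathbb E\sum_s\mathcal E_s\le16L\Delta+4608L\sum_{k<T}\chi_k+\frac{10\sigma^2}{n_0}.$$
This is the required bound on $\mathbb EZ$.

For a non-negative, non-increasing sequence $(a_k)$, let $\bar a_s$ be its value at the first iteration of stage $s$. Stage $s-1$ has $qn_s/2$ iterations, all with $a_k\ge\bar a_s$. Hence
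$$\sum_sqn_s\bar a_s^2\le qn_0a_1^2+2\sum_{k\le T}a_k^2. \tag{11}$$

**Part (a).** Stages with $\bar\alpha_s=0$ contribute nothing. For the others, Lemma 4 with $x=2/(L\bar\alpha_s)\ge1$ gives
$$\sum_{k\in\text{stage }s}\alpha_k\|v_k\|^2\le q\bar\alpha_sR_s\le5L\sigma^2qn_s\bar\alpha_s^2+\frac{28q}L\mathcal E_s .$$
Summing over $s$ and applying (11) proves (2).

**Part (b).** Here $q=1$ and $t_h=h$. Fix a stage and drop the index $s$.

*Step 1: choice of $b$.* Put $x=\max(1,2/(L\bar\beta))$, and let $b$ be the largest power of two not exceeding $\min(x,n,B)$. Then $b=n$, $b=B$ or $b>x/2$. By Lemma 5,
$$\Gamma:=\mathcal E+\frac{n\sigma^2}{b^2}\le(1+2^{15})\mathcal E+L^2\sigma^2n\bar\beta^2. \tag{12}$$
A fired window $I$ of scale $b2^{-i}$ has $16^{h_I}w_I\ge b$. So $i+1\le4h_I+1\le5h_I$, and
$$\tau(w_I)\le5\|m_I\|^2. \tag{13}$$
Note also that $2\tau(w)\le\tau(w/2)\le4\tau(w)$ for $2\le w\le b$.

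*Step 2: an adaptive partition.* We use dyadic splitting in the manner of Birman & Solomyak (1967). Start with the windows of scale $b$. Replace a window $J$ of scale greater than 1 by its two children if $J$ is not examined, or if $c_J>\tau(w_J)$. Repeat until no such window remains, and call the resulting partition $\mathcal P$. Every $J\in\mathcal P$ is examined, and (8) gives
$$\|v_k\|^2\le5\tau(w_J)+2c_J\mathbf 1\{w_J=1\}\qquad(k\in J). \tag{14}$$

Call a split window $P$ *minimal* if both its children belong to $\mathcal P$. Minimal windows are disjoint. If a minimal $P$ is examined, then $\tau(w_P)<c_P$. If it is not, then one of its children $I$ fired, because both children are examined. In that case $\tau(w_P)\le5\|m_I\|^2$ by (13). Using (9),
$$\sum_{P\text{ minimal}}\tau(w_P)\le\Gamma+5S\le6\Gamma .$$
Every split window contains a minimal one, and $\tau$ at least halves from child to parent. So the sum of $\tau$ over all split windows is at most $12\Gamma$. Each member of $\mathcal P$ has scale $b$ or is a child of a split window. Hence
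$$\sum_{J\in\mathcal P}\tau(w_J)\le\frac{n\sigma^2}{b^2}+8\cdot12\,\Gamma\le97\Gamma. \tag{15}$$

*Step 3: inserting the weights.* For every scale $w=b2^{-i}$ and every $a\in[0,2/L]$, we claim that
$$a\,\tau(w)\le\frac{2\tau(w)}{Lw}+\frac{L\sigma^2a^2}2\Big(1+\log_+\frac a{\bar\beta}\Big). \tag{16}$$
This is clear if $a\le2/(Lw)$. Otherwise $1/w<La/2\le1$. Then $x\ge b\ge w>1$, so $x=2/(L\bar\beta)$ and $2^i=b/w<a/\bar\beta$. Since $\tau(w)=\sigma^2(i+1)/w$, the second term of (16) bounds $a\tau(w)$.

Multiply (14) by $\alpha_k$ and sum over the stage. By (16), (15) and (9),
$$\sum_k\alpha_k\|v_k\|^2\le\frac{974\,\Gamma}L+\frac{5L\sigma^2}2\sum_k\alpha_k^2\Big(1+\log_+\frac{\alpha_k}{\bar\beta}\Big).$$
Now use (12), and $\beta_k\le\bar\beta$ within the stage. Summing over stages and applying (11) to $\beta$ proves (3).

All of these inequalities hold pathwise, and $Z$ does not depend on $\alpha$ or $\beta$. So (2) and (3) hold for all schedules simultaneously. ∎

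### A.5 Proofs of the Corollaries

**Corollary 1.** Let $D'=D+\rho^2/(Ln_0)$. Apply (2) with the constant schedule $\alpha=\min\big(1/L,\sqrt{D'/(L\rho^2T)}\big)$. As $n_0\le T$, this gives $\mathrm{Reg}_T\le C(LD'+\rho\sqrt{LD'T})$. Both claims follow by substituting $n_0$. ∎

**Corollary 2.** Put $\lambda=\log(2T)$. For $\alpha\ne0$, take $\beta_k^2=T^{-1}\sum_j\alpha_j^2$ in (3). Then $\alpha_k/\beta_k\le\sqrt T$. So, for a universal $C_1\ge1$ and all $\alpha\in[0,2/L]^T$,
$$\sum_k\alpha_k\|v_k\|^2\le Z+C_1L\rho^2\lambda\sum_k\alpha_k^2. \tag{17}$$
Choose
$$\alpha_k=\frac{\|v_k\|^2}{2C_1L(\|v_k\|^2+\rho^2\lambda)} .$$
The last term of (17) is then at most half of the left side. Thus $\Phi_T\le4C_1L\,\mathbb EZ$. The counting bound follows because $a\mapsto a^2/(a+\rho^2\lambda)$ is increasing on $[0,\infty)$. ∎

**Corollary 3.** For a schedule of range at most $r$, taking $\beta_k=\min_j\alpha_j$ in (3) gives (17) with $\log r$ in place of $\lambda$. Hence (17) holds with $\lambda'=\log\min(r,2T)\ge1$. Apply it to $\alpha/\sqrt{\lambda'}$, which has the same range. Multiply by $\sqrt{\lambda'}$ and take expectations. ∎

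## B Proofs of the Lower Bounds

### B.1 A Two-Loss Construction

For $\gamma>0$, let $\theta_0=0$, $l_*=0$, and
$$f_0(\theta)=\frac{\gamma^2}L\Big(1-\cos\frac{L\theta}\gamma\Big),\qquad f_1(\theta)=\frac{\gamma^2}L\Big(1-\sin\frac{L\theta}\gamma\Big).$$
Both functions satisfy A1 and take values in $[0,2\gamma^2/L]$. At every point, $(f_0')^2+(f_1')^2=\gamma^2$, and therefore $(f_0'-f_1')^2\le2\gamma^2$.

Cut time into blocks of $N\le T$ iterations; the last block may be shorter. Each block independently receives the label $u=1$ with probability $p$, and $u=0$ otherwise. The loss on the block is $f_u$.

When $\gamma\le\rho/4$, the oracle returns $g_k\in\{-\rho/2,\rho/2\}$ with conditional mean $v_k$. This satisfies A2 and A3. The Kullback–Leibler divergence between two such responses, with means $v=f_1'(\theta)$ and $v'=f_0'(\theta)$, is at most their chi-squared divergence:
$$\frac{(v-v')^2}{\rho^2/4-v'^2}\le\frac{11\gamma^2}{\rho^2}.$$
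We use $\gamma>\rho/4$ only when $N=1$, and then the oracle returns exact gradients.

The next lemma is a finite-sample form of the trade-off between detection delay and false alarms (Lorden, 1971).

**Lemma 7.** *Let $\kappa=11(N-1)\gamma^2/\rho^2$. For every algorithm and every iteration $k$, with $u$ the label of the block containing $k$,*
$$\mathbb E[v_k^2\mid u=1]+e^{2\kappa}\,\mathbb E[v_k^2\mid u=0]\ge\gamma^2/8 .$$

*Proof.* Let $P_u$ be the law of $\theta_{k-1}$ given the label. At most $N-1$ earlier responses come from the current block. The chain rule and data processing give $\mathrm{KL}(P_1\|P_0)\le\kappa$.

Let $G=\{\theta:f_0'(\theta)^2\ge\gamma^2/2\}$. Outside $G$ we have $(f_1')^2\ge\gamma^2/2$. So if $P_1(G)\le1/2$, the first term is at least $\gamma^2/4$.

Otherwise, data processing gives $\kappa\ge P_1(G)\ln(1/P_0(G))-\ln2$, and hence $P_0(G)\ge e^{-2\kappa}/4$. The second term is then at least $\gamma^2/8$. ∎

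### B.2 Proof of Theorem 2

**Part (a).** Take $p=1/2$ and
$$N=\min\Big(T,\ \max\Big(1,\Big\lfloor\rho\sqrt{T/(6LD)}\Big\rfloor\Big)\Big),\qquad\gamma^2=\frac{LDN}{4T}.$$
The initial gap and each block boundary cost at most $2\gamma^2/L$. So the budget is at most $\lceil T/N\rceil\cdot2\gamma^2/L\le D$.

If $N\ge2$, then $N\gamma^2\le\rho^2/24$, so $\gamma\le\rho/4$ and $\kappa\le1/2$. If $N=1$, then $\kappa=0$. In both cases Lemma 7 gives, for every $k$,
$$\mathbb Ev_k^2\ge\frac{\gamma^2}{16e}=\frac{LDN}{64eT}.$$
The claim follows from $\max(1,\lfloor y\rfloor)\ge(1+y)/3$.

**Part (b).** Take $p=r^{-2}$, $N=\lceil\ln r\rceil$ and $\gamma^2=\rho^2/44$. Then $N\le2\ln r$, so $e^{2\kappa}\le r$. Also $N\le r\le pT$.

Let $a=1/(L\sqrt N)$. Set $\alpha_k=a$ on blocks labeled 1, and $\alpha_k=a/r$ on blocks labeled 0. For each fixed labeling, the losses and the schedule are deterministic, so (4) applies. We average (4) over the labels.

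Since $(1-p)/r\ge\frac34pr$, Lemma 7 bounds the averaged left side from below:
$$\mathbb E\sum_k\alpha_kv_k^2\ge\frac34pa\sum_k\Big(\mathbb E[v_k^2\mid u=1]+r\,\mathbb E[v_k^2\mid u=0]\Big)\ge\frac{3}{1408}\cdot\frac{\rho^2pT}{L\sqrt N}.$$

For the right side, put $W=\rho^2pT/(LN)$. Since $f_0(0)=0$, the budget of a labeling is at most $4\gamma^2/L$ times its number of blocks labeled 1. Thus $\mathbb ED\le8\gamma^2pT/(LN)\le W$. Moreover, $\rho^2/L\le W$ and $L\rho^2\,\mathbb E\sum_k\alpha_k^2\le2W$. The averaged right side is therefore at most $4KW$. Comparing the two sides gives $K\ge3\sqrt N/5632$.

**Part (c).** Let $N=\lfloor T^{1/3}\rfloor$, $\lambda=\log(2T)$ and $\theta_0=0$. The function $\varphi(a)=a^2/(a+\lambda)$ is increasing and convex on $[0,\infty)$.

Suppose first that some $N$ consecutive rates among $\alpha_1,\dots,\alpha_T$, starting at index $j$, sum to at most $1/2$. Use exact gradients, with $l_k\equiv1$ for $k<j$ and $l_k(\theta)=1+\sin\theta$ for $k\ge j$. Then $D\le2$. During these $N$ iterations, $|\theta_{k-1}|\le1/2$, so $v_k^2\ge3/4$. Hence $\Phi_T\ge N\varphi(3/4)$.

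Otherwise, use $l_k(\theta)=\theta^2/2$ with independent uniform signs as noise. Then $D=0$ and
$$v_{k+1}=\theta_k=-\sum_{j\le k}\omega_j\xi_j,\qquad\omega_j=\alpha_j\prod_{j<i\le k}(1-\alpha_i).$$
Fix $N\le k<T$. Let $j_0$ be the last index in $\{k-N+1,\dots,k\}$ with $\alpha_{j_0}>1$, or $j_0=k-N+1$ if there is none. In either case,
$$\sum_{j=j_0}^k\omega_j=1-\prod_{i=j_0}^k(1-\alpha_i)\ge1-e^{-1/2}\ge\frac13 .$$
Cauchy–Schwarz gives $\mathbb Ev_{k+1}^2=\sum_j\omega_j^2\ge1/(9N)$. By Jensen's inequality, $\Phi_T\ge(T-N)\,\varphi(1/(9N))$.

Both lower bounds are at least $c_0T^{1/3}/\lambda$. ∎
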